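# A dichotomy for flow directions in planar potential-based networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a passive potential-based network, the supplies and demands determine the direction of flow on every arc. We study the direction vectors that one network produces as the supplies and demands vary, for planar networks whose arcs obey a power law with a common exponent $r$. If there are three terminals and they lie on a common face, every direction is the sign of a linear function of the supplies and demands, so only linearly many direction vectors occur. For every positive rational $r\neq1$, which covers gas and water, neither hypothesis can be relaxed. With three terminals in unrestricted position, or with four on the outer face, a face of the convex hull of the direction vectors can encode the satisfying assignments of any given 3-CNF formula. The networks have bounded pathwidth and polynomial encoding length, but exponentially large resistances. Consequently, exact linear models of flow directions need superpolynomial size in these classes. Moreover, fixing a direction variable and validating a booking are coNP-hard for planar networks with two sources and one sink.

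**KEYWORDS**

computational complexity, extended formulations, flow directions, gas networks, planar graphs, potential-based flows

## 1 | INTRODUCTION

Gas, water, and direct current networks are commonly described by potential-based flows. Let $\mathcal D=(\mathcal V,\mathcal A)$ be a weakly connected directed graph with resistances $\beta_a>0$, and let $r>0$. The flows $x_a$ and the potentials $\pi_v$ are linked by

$$\pi_u-\pi_v=\beta_a\,\psi(x_a)\quad\forall\,a=(u,v)\in\mathcal A,\qquad \psi(x):=\operatorname{sgn}(x)\,|x|^r. \tag{1}$$

The usual exponents are $r=2$ for gas, $r=1.852$ or $r=2$ for water, and $r=1$ for direct current. The supplies and demands at the terminals, together called a *nomination*, determine the flow uniquely.

One difficulty in optimizing over such networks is that the sign of $x_a$ is not known in advance. Habeck and Pfetsch [12] represent it by binary variables $z_a^+$ and $z_a^-$, and they obtain large speed-ups from inequalities expressing that the flow is acyclic and runs from sources to sinks. These inequalities ignore the resistances. Their article ends with the question whether uniqueness of the flow can also be used in combinatorial models.

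For a single nomination, uniqueness leaves one direction vector. A network, however, is operated under many nominations; the experiments in [12] use 4227 on one network. We therefore make the question precise as follows. Which direction vectors does a network with given resistances produce as the nomination varies, and does this set have a small description?

We give the worst-case answer for planar networks, in terms of the number of terminals and of whether they share a face. For rational $r\ne1$ it is the following.

| Number of terminals | On a common face | In unrestricted position |
|---|---|---|
| 2 | at most 3 direction vectors | at most 3 direction vectors |
| 3 | at most $4\lvert\mathcal A\rvert+1$ direction vectors | can encode any 3-CNF formula |
| 4 or more | can encode any 3-CNF formula | can encode any 3-CNF formula |

With three terminals on a face, the directions behave as in a linear network, although the flows are nonlinear. Along a line segment of nominations, each arc reverses at most once.

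In the hard cases, the satisfying assignments of a formula appear as the directions of distinguished arcs in a network of polynomial size. Hence no exact linear model of polynomial size exists, even with auxiliary variables. This needs no complexity assumption. It holds already for two sources and one sink, where the only freedom that affects the directions is the ratio of the two supplies. For such networks we also show that variable fixing and booking validation are coNP-hard. The hardness results concern exact signs and use resistances that are exponentially large, though of polynomial encoding length.

The obstacle in the construction is that a passive planar network can neither amplify a signal nor let two wires cross. We use nested rings of six nodes. The potentials on a ring have a large part, which changes sign between opposite nodes, and a small part, which does not. The small part stores two real numbers. The large part supplies the reference that a nonlinear operation on these numbers needs. We then show that two such registers suffice to evaluate a formula.

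Section 2 fixes the setting. Section 3 treats three terminals on a face. Section 4 contains the construction and its consequences, and Section 5 lists open questions.

### 1.1 | Literature review

Duffin [8] characterized the two-terminal networks whose flow directions do not depend on the resistances. Direction models based on acyclicity are due to Becker and Hiller [2] and Habeck and Pfetsch [12]. A two-terminal network obeying (1) is equivalent to a single arc; see [11, 13]. For three terminals, no equivalent network of bounded size exists in general. This was proved by Klimm et al. [13] for gas and by Chen [5] for all $r\neq1$. These results concern the behavior at the terminals, not the directions inside the network.

Parametric minimum cost flows can have exponentially many breakpoints; see Zadeh [23] and Klimm and Warode [14]. Disser and Skutella [7] proved that it is NP-hard to decide whether a parametric flow ever uses a given arc. Those constructions rely on capacities, one-way arcs, or inhomogeneous costs, none of which is available in (1). Booking validation is easy for linear networks and for trees, see Labbé et al. [16]. Thürauf [20] proved it coNP-hard for nonlinear networks, without a bound on the number of terminals.

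Several of our tools come from elsewhere. Section 3 rests on the embedding theorem of Tutte [22]; Alessandrini and Sigalotti [1] proved a related injectivity theorem for pairs of $p$-harmonic functions. Scellier and Mishra [19] scale resistances geometrically to suppress feedback, in an approximation theorem for circuits with diodes and amplifiers. Running a computation forward and then backward goes back to Bennett [3], and Turaev [21] approximates area-preserving maps by compositions of Hénon-like maps. The encoding of assignments by residues modulo primes is due to Plaisted [18], and Perrucci and Sabia [17] combined it with Chebyshev polynomials.

## 2 | POTENTIAL-BASED FLOWS AND THEIR DIRECTIONS

The exponent $r$ is fixed throughout. We write $q:=1/r$ and $\varphi(x):=\psi^{-1}(x)=\operatorname{sgn}(x)|x|^q$. A *network* consists of $\mathcal D$, the resistances, and a set of at least two *terminals*. The other nodes are *inner nodes*. There are no bounds on flows or potentials unless stated otherwise.

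A *nomination* is a vector $b\in\mathbb R^{\mathcal V}$ that sums to zero and vanishes on inner nodes. The equations (1) and

$$\sum_{a\in\delta^+(v)}x_a-\sum_{a\in\delta^-(v)}x_a=b_v\qquad\forall\,v\in\mathcal V$$

determine a unique flow $x(b)$, and they determine $\pi$ up to an additive constant [4, 6]. We call such a vector $\pi$ a *state*. For all real $\lambda$ and $\mu$, the vector $\lambda\pi+\mu\mathbf 1$ is again a state, with nomination $\varphi(\lambda)b$.

The *direction vector* $z(b)\in\{0,1\}^{2\mathcal A}$ has $z_a^+(b)=1$ exactly if $x_a(b)>0$, and $z_a^-(b)=1$ exactly if $x_a(b)<0$. If the terminals are divided into sources and sinks, a nomination is *admissible* if it is nonnegative on sources and nonpositive on sinks. The *direction polytope* is

$$\mathcal P:=\operatorname{conv}\{z(b)\;:\;b\text{ admissible}\}.$$

We need two standard facts.

**Lemma 1.** *Let $\pi,\pi'$ be states with nominations $b,b'$, and let $f:=\pi-\pi'$.*

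1. *If an inner node $v$ has a neighbor where $f$ is larger than $f_v$, then it has one where $f$ is smaller, and conversely. In particular, $f$ attains its maximum and its minimum at terminals.*
2. *Every arc satisfies $|x_a(b)-x_a(b')|\le\|b-b'\|_1$.*

*Proof.* On an arc $(u,v)$, the flow $x(b)-x(b')$ has the sign of $f_u-f_v$. Conservation of this flow at inner nodes gives the first statement of Part 1, and connectivity gives the second. The flow is also acyclic. It therefore decomposes into paths of total value at most $\|b-b'\|_1$. ∎

**Example 2.** With two terminals, all flows are multiples of one flow, so there are three direction vectors. For $r=1$ and a fixed number $k$ of terminals, $x(b)$ is linear in $b$. The direction vectors then correspond to the faces of a central hyperplane arrangement in $\mathbb R^{k-1}$, and there are $O(|\mathcal A|^{k-2})$ of them.

## 3 | THREE TERMINALS ON A COMMON FACE

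We use Tutte's theorem [22] in the following form; see Gortler et al. [10]. Let the outer face of a simple 3-connected plane graph be a triangle, and place its nodes at three affinely independent points. Suppose that every other node is placed at a convex combination of its neighbors with strictly positive coefficients, which need not be symmetric. Then the straight-line drawing is an embedding.

**Theorem 3.** *Let $r>0$, and consider a planar network with three terminals that lie on a common face. For every arc $a$ there is a linear function $\ell_a$ such that*

$$\operatorname{sgn}x_a(b)=\operatorname{sgn}\ell_a(b)\qquad\text{for all nominations }b.$$

*Proof.* Let $G$ be the underlying undirected graph. The hypothesis says that $G$ stays planar when a new node is joined to the terminals. We allow parallel arcs and use induction on $|\mathcal V|+|\mathcal A|$.

Parallel arcs carry proportional flows and can be merged. Next, suppose that deleting at most two nodes leaves a component $U$ without terminals. If $U$ has one neighbor, then by Lemma 1 all arcs meeting $U$ have zero flow, and we delete $U$.

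If $U$ has two neighbors $u$ and $v$, then $\pi_u$ and $\pi_v$ determine the potentials on $U$, again by Lemma 1. By homogeneity, these potentials equal $\pi_v+(\pi_u-\pi_v)h$ for a fixed vector $h$. Thus every arc meeting $U$ carries a fixed multiple of $\varphi(\pi_u-\pi_v)$, and the total flow through $U$ is a positive multiple. We replace $U$ by one arc $(u,v)$ that carries this total flow. This preserves the hypothesis, and the claim for the new arc implies the claim for the removed arcs.

Assume now that no reduction applies. Add the missing edges between the terminals. The resulting graph has a plane drawing whose outer face is the triangle of terminals. It is either this triangle or 3-connected, since a separator of at most two nodes would cut off a component without terminals.

Let $b,b'$ be linearly independent nominations with states $\pi,\pi'$, and place each node $v$ at $Z_v:=(\pi_v,\pi'_v)$. Every linear combination

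$$\lambda\pi+\lambda'\pi'=\lambda\pi-(-\lambda'\pi')$$

is a difference of two states, so Lemma 1 applies to it. If it is constant on the terminals, then it is constant everywhere. In that case $\varphi(\lambda)b+\varphi(\lambda')b'=0$, which forces $\lambda=\lambda'=0$. Hence the terminals are placed at affinely independent points.

For an inner node $v$, Lemma 1 shows that no linear function properly separates $Z_v$ from the positions of the neighbors. So $Z_v$ lies in the relative interior of their convex hull, and it is a convex combination of them with positive coefficients. By Tutte's theorem, the ends of every arc $a$ are placed at different points. In other words, $x_a(b)$ and $x_a(b')$ are not both zero.

On the unit circle in the plane of nominations, $x_a$ is continuous and odd. By the above, it vanishes at exactly one antipodal pair of points. It therefore has opposite constant signs on the two open half circles, and homogeneity completes the proof. ∎

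**Corollary 4.** *A network as in Theorem 3 has at most $4|\mathcal A|+1$ direction vectors. If an arc has the same direction for all nominations in a set, then it has this direction on their convex hull.*

*Proof.* The lines $\ell_a=0$ with $\ell_a\not\equiv0$ cut the plane into the origin, at most $2|\mathcal A|$ rays, and at most $2|\mathcal A|$ sectors. The second claim holds because $\ell_a$ is linear. ∎

## 4 | PLANAR NETWORKS THAT ENCODE FORMULAS

From now on, $r\ne1$ is a fixed positive rational number. Rational numbers are encoded in binary, and distances between vectors refer to the maximum norm.

**Theorem 5.** *Given a CNF formula $\Phi$ with $n$ variables and at most three literals per clause, one can construct in polynomial time two planar networks of pathwidth at most 6 with rational resistances:*

- *a network $\mathcal N_3$ with two sources and one sink, and*
- *a network $\mathcal N_4$ with three sources and one sink, all on the outer face.*

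*Each has arcs $a_1,\dots,a_n$ and a set $\mathcal C$ of control arcs such that*

$$\big\{(z^+_{a_1}(b),\dots,z^+_{a_n}(b))\;:\;b\text{ admissible},\ x_a(b)>0\ \ \forall a\in\mathcal C\big\}$$

*is exactly the set of satisfying assignments of $\Phi$. There is one control arc in $\mathcal N_3$, and there are three in $\mathcal N_4$.*

Section 4.1 shows that nodes can be added to a network with almost no effect on the earlier ones. Section 4.2 uses this to simulate programs with two real registers. Sections 4.3 and 4.4 construct the program for $\Phi$.

### 4.1 | Cascades

A *cascade* arises from a *base network*, which contains all terminals, by adding inner nodes $w_1,w_2,\dots$ one at a time. Each new node is entered by two or three arcs from earlier nodes. Given the potentials of these predecessors, its *balancing value* is the potential at which the flows on the entering arcs sum to zero.

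The balancing value is monotone in the given potentials and commutes with adding a constant to all of them. It is therefore 1-Lipschitz. For two arcs from $u$ and $v$ with resistances $\lambda$ and $1-\lambda$, it equals

$$(1-\lambda)\pi_u+\lambda\pi_v. \tag{2}$$

For $\lambda=1/2$ we call the new node a *midpoint* of $u$ and $v$.

The *ideal potentials* of a nomination are obtained by solving the base network alone and then giving $w_1,w_2,\dots$ their balancing values in turn.

**Lemma 6.** *Given a cascade with rational resistances and rationals $M,\eta>0$, one can compute in polynomial time an integer $R$ with the following property. Multiply the resistances of the arcs entering $w_i$ by $R^i$, for every $i$. Then each nomination with $\|b\|_1\le M$ has a state within $\eta$ of its ideal potentials.*

*Proof.* Let $C\ge2$ bound $M$, the number of arcs, the unscaled resistances, and their reciprocals. Exponents $O(1)$ depend only on $r$.

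By Lemma 1, no arc carries more than $C$. Hence potential differences are at most $C^{O(1)}$ in the base and, by Lemma 1, everywhere. An arc entering $w_i$ thus carries at most $C^{O(1)}R^{-iq}$.

The flow on the base is therefore the potential-based flow of a supply and demand vector within $C^{O(1)}R^{-q}$ of $b$. Apply Lemma 1 to the base, with all its nodes as terminals. It shows that the flows on the base are within $C^{O(1)}R^{-q}$ of the ideal ones. On the relevant range, $\psi$ is Hölder continuous with exponent $\min\{r,1\}$ and constant $C^{O(1)}$. After a shift, the potentials on the base are thus within

$$\delta:=C^{O(1)}R^{-\min\{q,1\}}$$

of the ideal ones.

Now multiply the conservation equation at $w=w_i$ by $R^{iq}$. In terms of the unscaled resistances, this gives

$$\Big|\sum_{(u,w)\in\delta^-(w)}\varphi\big((\pi_u-\pi_w)/\beta_{(u,w)}\big)\Big|\le C^{O(1)}R^{-q}.$$

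Let $\mu$ be the balancing value for the true potentials of the predecessors. Replacing $\pi_w$ by $\mu$ makes the sum zero and moves all terms in the same direction. So each term changes by at most the right-hand side. Applying $\psi$ gives $|\pi_w-\mu|\le\delta$, with a suitable constant in $\delta$. Since balancing values are 1-Lipschitz, the error at $w_i$ is at most $(i+1)\delta$. An integer $R$ of polynomial encoding length makes this at most $\eta$. ∎

### 4.2 | Two registers on a hexagon

For $c>0$, let $g_c$ be the inverse of $X\mapsto X+c\,\varphi(X)$, and let $g:=g_1$. A *program* is a sequence of instructions acting on two real registers $(X,Y)$. An instruction is one of the following:

- a rational affine map with positive determinant;
- the map $\Gamma(X,Y):=(g(X),Y)$;
- a *read*, which does not change the registers.

Let $X_j(\xi)$ be the value of $X$ at the $j$th read when the program starts at $(0,\xi)$. Suppose that a network has an arc $a_j$ for each read. We say that a nomination $b$ *represents* $\xi$ if

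$$\operatorname{sgn}x_{a_j}(b)=\operatorname{sgn}X_j(\xi)\qquad\text{for all $j$ with }|X_j(\xi)|\ge1.$$

In the proofs below, $O(\cdot)$ hides factors that are at most 2 to a polynomial in the input size and do not depend on the small parameter at hand. That parameter can therefore be chosen with polynomial encoding length.

**Proposition 7.** *Given a program, one can construct in polynomial time planar networks $\mathcal N_3$ and $\mathcal N_4$ of pathwidth at most 6, with rational resistances and terminals as in Theorem 5. Both have an arc $a_j$ for each read, and $\mathcal N_4$ has two further arcs $c_1,c_2$. Call a nomination regular if it is nonzero and admissible and, in $\mathcal N_4$, has positive flow on $c_1$ and $c_2$. Then:*

1. *Every regular nomination represents some $\xi\in[0,1]$.*
2. *Every $\xi\in[0,1/2]$ is represented by a regular nomination.*

*Proof.* We build a cascade that depends on a small rational $\varepsilon\in(0,1)$. Until the last step, all potentials are ideal ones.

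*Step 1: The base networks.* The base of $\mathcal N_4$ is the cycle $s_1,s_2,e,t,e',s_3$ with sources $s_1,s_2,s_3$ and sink $t$. The arcs $(s_1,s_2)$ and $(s_1,s_3)$ have resistance $\varepsilon$. The arcs $(s_2,e)$, $(e,t)$, $(s_3,e')$, $(e',t)$ have resistance 1. The base of $\mathcal N_3$ is the path $s_1,s_2,e,t$ with the same resistances, and there we put $e':=e$.

In both cases some face meets $s_1,e,t,e'$ in this cyclic order: the inner face of the cycle, or the only face of the path. All further nodes are drawn in this face.

A nonzero admissible nomination has $\pi_{s_1}>\pi_t$. Indeed, if a node other than $t$ has minimum potential, then so do all its neighbors, and $\pi$ is constant. Positive scaling does not change directions, so we may assume $\pi_{s_1}=2$ and $\pi_t=-2$. Write

$$\pi_e=-\varepsilon\xi,\qquad \pi_{e'}=-\varepsilon\xi'.$$

Then $\pi_{s_2}=2-2\varepsilon\xi$, and the arcs $(s_1,s_2)$ and $(s_2,e)$ carry $\varphi(2\xi)$ and $\varphi(2-\varepsilon\xi)$. The other side of the cycle is analogous. The normalized admissible nominations thus correspond exactly to the pairs with

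$$\xi+\xi'\ge0,\qquad \xi,\xi'\le\frac{2}{2+\varepsilon}, \tag{3}$$

where $\xi=\xi'$ in $\mathcal N_3$. In particular, $|\xi|,|\xi'|\le1$, and $\|b\|_1$ is bounded by a constant.

*Step 2: The hexagon.* We maintain six *active* nodes $v_1,\dots,v_6$, with indices modulo 6, which occur in this order along a face. Initially, $v_3=e$ and $v_6=e'$, and $v_1,v_2,v_4,v_5$ are new midpoints of the pairs $\{e',s_1\}$, $\{s_1,e\}$, $\{e,t\}$, $\{t,e'\}$.

Each later node is joined to two or three consecutive active nodes. It either replaces one of them (the middle one, if there are three) or is never used again. This preserves planarity and the order along a face. The sets consisting of the active nodes and one new node extend to a path decomposition of width at most 6.

The potentials of the active nodes will have the form

$$\rho\,(1,1,0,-1,-1,0)+\varepsilon y+O(\varepsilon^2). \tag{4}$$

Here $\rho>0$ does not depend on the nomination, and the *signal* $y\in\mathbb R^6$ is defined by update rules that do not involve $\varepsilon$. Initially, $\rho=1$ and

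$$y=-(\xi'/2,\ \xi/2,\ \xi,\ \xi/2,\ \xi'/2,\ \xi').$$

We call $y$ *even* if $y_{i+3}=y_i$ for all $i$, and we define

$$\hat X:=y_1-y_2,\qquad \hat Y:=\tfrac12(y_1+y_2)-y_3,$$

$$\tau_1:=(y_2-y_1)-(y_5-y_4),\qquad \tau_2:=y_3-y_6.$$

Initially, $\tau_1=\tau_2=\xi'-\xi$. If $\xi=\xi'$, then $y$ is even and $(\hat X,\hat Y)=(0,\xi/2)$.

*Step 3: Linear operations.* For $k=i\pm1$ and $0<\lambda<1$, the move $[i,k;\lambda]$ uses (2) to replace $v_i$ by a node of potential $(1-\lambda)\pi_{v_i}+\lambda\pi_{v_k}$. It does the same for the opposite pair $v_{i+3},v_{k+3}$. Moves act linearly on (4) and preserve evenness.

Direct substitution gives the following table, in which moves are performed from left to right. The third column is for even signals, and the fourth is for all signals.

| Operation | Moves | New $(\hat X,\hat Y)$ | New $(\tau_1,\tau_2)$ |
|---|---|---|---|
| A | $[1,2;\lambda]$ | $((1-\lambda)\hat X,\ \hat Y-\frac\lambda2\hat X)$ | $((1-\lambda)\tau_1,\ \tau_2)$ |
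| A′ | $[2,1;\lambda]$ | $((1-\lambda)\hat X,\ \hat Y+\frac\lambda2\hat X)$ | $((1-\lambda)\tau_1,\ \tau_2)$ |
| B | $[3,2;\lambda]$, $[3,4;\frac{\lambda}{1+\lambda}]$ | $(\hat X,\ \frac{1-\lambda}{1+\lambda}\hat Y)$ | $(\tau_1,\ \frac{\lambda\tau_1+(1-\lambda)\tau_2}{1+\lambda})$ |
| C | $[3,2;\frac13]$, $[2,3;\frac12]$, $[1,6;\frac14]$, $[3,4;\frac13]$ | $(\frac23\hat X+\frac16\hat Y,\ \frac14\hat Y)$ | $(\frac34\tau_1+\frac12\tau_2,\ \frac14\tau_1+\frac12\tau_2)$ |

Operations A, A′, and B leave the first term of (4) unchanged. Operation C replaces $\rho$ by $2\rho/3$.

We claim that every rational matrix with positive determinant is realized on $(\hat X,\hat Y)$, up to a positive rational factor, by a bounded number of these operations. Applying B, A, and A′ in this order gives every map

$$(\hat X,\hat Y)\mapsto(a\hat X,\ c\hat X+d\hat Y)\qquad\text{with }0<a,d<1,\quad |c|<(1-a)/2.$$

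Up to positive factors, this is the whole group of lower triangular matrices with positive diagonal. A matrix with determinant $\Delta>0$ and upper right entry $h>0$ factors as

$$\begin{pmatrix}a&h\\c&d\end{pmatrix}=\begin{pmatrix}h&0\\d&\Delta/h\end{pmatrix}J\begin{pmatrix}1&0\\a/h&1\end{pmatrix},\qquad J:=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

For the matrix of C, we can solve this identity for $J$. So $J$ is realized, and with it every such matrix. The remaining matrices are obtained using $J^2=-I$. All parameters are computable in polynomial time.

*Step 4: Two further operations.* Operation D has a parameter $d>0$. Using (2) with $\lambda=d\varepsilon/\rho$, it moves $v_3$ toward $v_2$ and $v_6$ toward $v_1$. Then (4) holds with $d$ added to $y_3$ and $y_6$. Thus $\hat Y$ decreases by $d$, while $\hat X$, $\tau_1$, and $\tau_2$ do not change.

Operation E has a parameter $c>0$. Put $m_1:=(y_1+y_6)/2$ and $m_2:=(y_2+y_3)/2$. First perform $[1,6;\frac12]$, which gives $v_1$ the potential $\rho/2+\varepsilon m_1$, up to the error term in (4). Then replace $v_2$ by a node that is joined to $v_2$ and $v_3$ with resistance 1 and to the new $v_1$ with resistance $\beta$. Replace $v_5$ in the same way, using $v_5$, $v_6$, and the new $v_4$. With $\gamma:=2\varphi'(\rho/2)$, choose a rational $\beta$ such that

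$$\varphi(\varepsilon/\beta)=\gamma\varepsilon c\,(1+O(\varepsilon)).$$

Ignore the error term in (4) for the moment. If the node replacing $v_2$ has potential $\rho/2+\varepsilon\zeta$, then its net outflow is

$$\begin{aligned}&\varphi\big(\tfrac\rho2+\varepsilon(\zeta-y_3)\big)-\varphi\big(\tfrac\rho2-\varepsilon(\zeta-y_2)\big)+\varphi\big(\varepsilon(\zeta-m_1)/\beta\big)\\&\qquad=\gamma\varepsilon\big[\zeta-m_2+c\,\varphi(\zeta-m_1)\big]+O(\varepsilon^2).\end{aligned}$$

The bracket increases with slope at least 1 and vanishes at $\zeta=m_1+g_c(m_2-m_1)$. So the balancing value is attained within $O(\varepsilon)$ of this $\zeta$. Hence (4) holds with $\rho/2$ in place of $\rho$ and with

$$y_1:=m_1,\qquad y_2:=m_1+g_c(m_2-m_1),$$

and the same rule for $y_4,y_5$. This rule preserves evenness, and on even signals it reads

$$(\hat X,\hat Y)\mapsto\Big(g_c(\hat X/2),\ \tfrac12\hat Y+\tfrac14\hat X-\tfrac12g_c(\hat X/2)\Big). \tag{5}$$

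On an arbitrary signal, E does not change $\tau_2$. The new $\tau_1$ is a difference of two values of the increasing function $g_c$, at arguments that differ by $\tau_1/2+\tau_2$. It therefore has the sign of $\tau_1/2+\tau_2$.

Balancing values are 1-Lipschitz, so the error terms of successive operations only add up. Moreover, $\|y\|$ grows only in D, and then by at most $d$. Thus (4) holds throughout, uniformly over (3). The update rules for $y$ are monotone and commute with adding a constant, so they are 1-Lipschitz as well.

*Step 5: Simulating the program.* For $\xi=\xi'$, we maintain

$$(\hat X,\hat Y)=\sigma\,(X,Y)$$

with a known rational $\sigma>0$, initially $1/2$. Linear instructions are handled by Step 3. Operation D with $d=\sigma$ translates the registers by $(0,-1)$, and conjugation by linear maps gives all translations.

The map (5) is $(\hat X,\hat Y)\mapsto(g_c(\hat X),\hat Y)$, preceded and followed by linear maps with positive determinant. We cancel these by Step 3. If $\sigma$ is the factor when E is applied, then $c=\sigma^{1-q}$ gives $g_c(\sigma X)=\sigma g(X)$. This simulates $\Gamma$.

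For the $j$th read, add a midpoint of $v_1$ and $v_2$, and let $a_j$ be the arc from $v_1$ to it. Its potential difference is $\varepsilon\hat X/2+O(\varepsilon^2)$.

Each instruction takes a bounded number of operations. All values of $\rho$ and $\sigma$ have polynomial encoding length and do not depend on $\varepsilon$. Let $\sigma_0$ be the smallest value of $\sigma$.

*Step 6: Testing for evenness in $\mathcal N_4$.* Suppose that $\xi'\ge\xi$. By Steps 3 and 4, $\tau_1$ and $\tau_2$ stay nonnegative, and each operation retains at least a known positive fraction of $\tau_2$. The case $\xi'\le\xi$ is symmetric. At the end, we therefore have

$$|\tau_2|\ge\omega\,|\xi'-\xi| \tag{6}$$

for a known $\omega\in(0,1]$ of polynomial encoding length. If $\xi=\xi'$, then $\tau_2=0$.

Let $\eta:=\omega\sigma_0/4$. In $\mathcal N_4$, we finally drop $v_1$ and $v_2$ from the active nodes, so that $v_6$ and $v_3$ become consecutive. As in D, lower $y_3$ by $\eta$ by moving $v_3$ toward $v_4$. Add a midpoint of $v_6$ and $v_3$, and let $c_1$ be the arc from $v_6$ to it. Then lower $y_6$ by $2\eta$ by moving $v_6$ toward $v_5$. Add another midpoint, and let $c_2$ be the arc from $v_3$ to it. With $\tau_2$ as in (6), the potential differences on $c_1$ and $c_2$ are

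$$\varepsilon(\eta-\tau_2)/2+O(\varepsilon^2)\qquad\text{and}\qquad\varepsilon(\eta+\tau_2)/2+O(\varepsilon^2).$$

*Step 7: Conclusion.* Choose $\varepsilon$ and then apply Lemma 6, so that the true potential differences on all $a_j$, $c_1$, and $c_2$ are within $\varepsilon\eta/4$ of their leading terms. This takes polynomial time.

Let $\xi\in[0,1/2]$. The pair $(\xi,\xi)$ satisfies (3). Its nomination is regular because $\tau_2=0$, and it represents $\xi$ by Step 5. This proves Part 2.

Conversely, consider a regular nomination. In $\mathcal N_3$ we have $\xi=\xi'$. In $\mathcal N_4$ we have $|\tau_2|\le2\eta$, so (6) gives $|\xi-\xi'|\le\sigma_0/2$. Let $\bar\xi:=(\xi+\xi')/2\in[0,1]$. By the Lipschitz property, the signal stays within $\sigma_0/4$ of the even signal for $(\bar\xi,\bar\xi)$. If $|X_j(\bar\xi)|\ge1$, then at the $j$th read $\hat X$ has the sign of $X_j(\bar\xi)$ and absolute value at least $\sigma_0/2$. So the flow on $a_j$ has this sign, and the nomination represents $\bar\xi$. ∎

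### 4.3 | Programs for polynomial shears

For a polynomial $p$, let $S_p(X,Y):=(X,Y+p(X))$. In this section, $N$ is an accuracy parameter given in unary, and polynomials are given by their full lists of coefficients.

We will compose approximations as follows. Suppose that $F_1,\dots,F_k$ are applied in turn to a point, and that each $F_i$ is $\Lambda$-Lipschitz, with $\Lambda\ge2$, within distance $1/2$ of its argument. Replace each $F_i$ by a map that is within $\eta$ of it there. If $\eta\Lambda^k\le1/2$, then by induction every intermediate result changes by at most $\eta\Lambda^k$. So if $k$ and $\log\Lambda$ are polynomially bounded, polynomially many correct bits in each factor suffice.

**Lemma 8.** *Given $N$ and a rational polynomial $p$ of degree at most 2, one can construct in polynomial time a program that is within $2^{-N}$ of $S_p$ on $[-2^N,2^N]^2$.*

*Proof.* Near 2, the function $g$ is smooth, and

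$$g(2+h)=1+\gamma_1h+\gamma_2h^2+O(|h|^3),\qquad \gamma_1=\frac1{1+q},\quad\gamma_2=\frac{q(1-q)}{2(1+q)^3}.$$

Since $r\neq1$, we have $\gamma_2\ne0$. For a small rational $h>0$, apply in turn

$$(X,Y)\mapsto(2+hX,\ X+hY),\qquad\Gamma,\qquad X\mapsto\frac{X-1}{\gamma_1h},\qquad Y\mapsto\frac{Y-X}{h}.$$

The affine maps have positive determinant, and the result is

$$\big(X,\ Y-(\gamma_2/\gamma_1)X^2\big)+O(h).$$

Conjugation by $(X,Y)\mapsto(\lambda X,\lambda Y)$ multiplies the coefficient of $X^2$ by any rational $\lambda\neq0$. The remaining terms of $p$ are added by an affine instruction. ∎

The next lemma reaches polynomials of exponential degree, although there is no third register for intermediate results.

**Lemma 9.** *Let $p_1,\dots,p_k$ be rational polynomials that map $[-1,1]$ into itself, let $f:=p_k\circ\dots\circ p_1$, and let $c\in\mathbb Q$. Given the $p_i$, $c$, and $N$, one can construct in polynomial time a program that is within $2^{-N}$ of $S_{cf'}$ on $[-1,1]\times[-2^N,2^N]$.*

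*Proof.* Assume $c\ne0$. For a small rational $\kappa>0$, let

$$H_i(X,Y):=(p_i(X)-\kappa Y,\ X).$$

Apply $H_1,\dots,H_k$, add $c\kappa^k$ to the second register, and then apply $H_k^{-1},\dots,H_1^{-1}$. We claim that the result is $S_{cf'}(X,Y)+O(\kappa)$.

The forward pass visits the points $(u_i,u_{i-1})$, where

$$u_{-1}=Y,\qquad u_0=X,\qquad u_i=p_i(u_{i-1})-\kappa u_{i-2}.$$

Let $\Lambda\ge2$ bound all $|p_i'|+1$ and $|p_i''|$ on $[-2,2]$. By induction, $u_i=(p_i\circ\dots\circ p_1)(X)+O(\kappa)$ for $i\geq0$.

The backward pass visits points $(\bar u_i,\bar u_{i-1})$ that satisfy the same recurrence. Write $\bar u_i=u_i+c\kappa^{i+1}d_i$. Then $d_k=0$ and $d_{k-1}=1$, and the mean value theorem gives

$$d_{i-2}=p_i'(\zeta_i)\,d_{i-1}-\kappa d_i,\qquad i=k,\dots,1,$$

with $\zeta_i$ between $u_{i-1}$ and $\bar u_{i-1}$. For small $\kappa$, downward induction yields $|d_i|\le\Lambda^{k-1-i}$ and $\zeta_i=u_{i-1}+O(\kappa)\in[-2,2]$. By the chain rule,

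$$d_{-1}=\prod_{i=1}^kp_i'(\zeta_i)+O(\kappa)=f'(X)+O(\kappa).$$

The final point is $(\bar u_0,\bar u_{-1})=(X+c\kappa d_0,\ Y+cd_{-1})$, which proves the claim.

Fix a sufficiently small $\kappa$ of polynomial encoding length. Each $H_i^{\pm1}$ is a shear $S_{\mp p_i}$ composed with linear maps of positive determinant. All intermediate points, and the Lipschitz constants near them, are at most exponential in a polynomial of the input size. It thus suffices to have the conclusion of Lemma 8 for the polynomials $\pm p_i$. In particular, the present lemma holds if all $p_i$ have degree at most 2.

It remains to extend Lemma 8 to a polynomial $p$ of arbitrary degree. After rescaling $X$, we may assume $|X|\le1/2$. Let $D=2^l$ be the least power of two above the degree. For $j=0,\dots,D-1$, the polynomial

$$f_j(X):=\Big(\frac{X+j/D}{2}\Big)^D$$

is an affine map followed by $l$ squarings, each of which maps $[-1,1]$ into itself. The case already proved applies to it. By the Vandermonde determinant, the derivatives $f_j'$ form a basis of the polynomials of degree less than $D$. Compute the representation $p=\sum_jc_jf_j'$ and compose the programs for the shears $S_{c_jf_j'}$. ∎

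### 4.4 | Encoding a formula

*Proof of Theorem 5.* Let $\Phi$ have at most $m\ge1$ clauses. We may assume that no clause contains a variable twice.

*An odd polynomial.* Represent true by $1$ and false by $-1$. For $\alpha\in[-1,1]^n$, a literal $\ell$ has the value $\ell(\alpha)=\pm\alpha_i$. Define

$$E(\alpha):=\sum_{\text{clauses }K}\ \prod_{\ell\in K}\frac{1-\ell(\alpha)}2\ \in[0,m].$$

Let $E_0(\alpha):=(E(\alpha)+E(-\alpha))/2\in[0,m]$ and $E_1:=E-E_0$. With one more variable $\alpha_0\in[-1,1]$, put

$$F:=\alpha_0(m-E_0)-E_1,\qquad W:=m-F=(1-\alpha_0)(m-E_0)+E. \tag{7}$$

Then $E\le W\le3m$ and $|F|\le2m$. Every monomial of $F$ is a single variable or a product of three distinct variables.

*One parameter.* Let $k_0,\dots,k_n$ be the first $n+1$ primes above $50m$; they are polynomially bounded. Put $Q:=1300m$ and $\nu_i:=Q\prod_{j\neq i}k_j$. For $\xi\in[0,1]$, define

$$\theta:=\arccos\frac{\xi}{100m},\qquad\alpha_i:=\sin(\nu_i\theta),\quad i=0,\dots,n.$$

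We claim that every vector in $\{-1,1\}^{n+1}$ is within $1/(500m^2)$ of $(\alpha_0,\dots,\alpha_n)$ for some $\xi\in[0,1/2]$.

For $\theta=2\pi l/(Qk_0\cdots k_n)$ with $l\in\mathbb Z$, we have $\nu_i\theta=2\pi l/k_i$. By the Chinese remainder theorem, $l$ can be chosen so that each of these angles is within $\pi/k_i$ of the desired value $\pm\pi/2$, modulo $2\pi$. The error in $\alpha_i$ is then at most $\pi^2/(2k_i^2)\le1/(500m^2)$. We may still change $\theta$ by multiples of $2\pi/Q$. As $\xi$ runs through $[0,1/2]$, the angle $\theta$ covers an interval of length at least $1/(200m)>2\pi/Q$. This proves the claim.

*The program.* The Chebyshev polynomials $T_\nu$ map $[-1,1]$ into itself and satisfy

$$T_{\mu\nu}=T_\mu\circ T_\nu,\qquad T_\nu'(\cos\theta)=\nu\,\frac{\sin(\nu\theta)}{\sin\theta}.$$

Suppose that $X=\cos\theta$ and that $\nu$ is given as a product of polynomially many, polynomially bounded integers. Then Lemma 9 lets us add any rational multiple of $\sin(\nu\theta)/\sin\theta$ to $Y$, with any polynomial number of correct bits.

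By the product formula for sines, $F$ is a rational combination of polynomially many terms $\sin(\nu\theta)$. Each frequency is some $\nu_i$ or has the form

$$|\nu_i\pm\nu_j\pm\nu_l|=Q\cdot|k_jk_l\pm k_ik_l\pm k_ik_j|\prod_{h\notin\{i,j,l\}}k_h.$$

All of these are products of the required kind.

The program first maps $(0,\xi)$ to $(\cos\theta,0)$ by the instruction $(X,Y)\mapsto(Y/(100m),-X)$. It then treats the values

$$8+1000\Big(\frac F{\sin\theta}-m\Big),\qquad\frac{4\alpha_1}{\sin\theta},\quad\dots,\quad\frac{4\alpha_n}{\sin\theta}$$

one after another. It adds the value to $Y$, applies $J$, reads, applies $J^{-1}$, and subtracts the value again. We choose the precision so that the values $X_0(\xi),\dots,X_n(\xi)$ that are read have errors at most $1/2$.

Since $1\le1/\sin\theta\le1+(100m)^{-2}$ and $|F|\le2m$, we obtain

$$|X_0(\xi)-(8-1000W)|<1. \tag{8}$$

Moreover, if $i\ge1$ and $|\alpha_i|\ge1/2$, then $X_i(\xi)$ has the sign of $\alpha_i$ and absolute value at least 1.

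*Correctness.* Apply Proposition 7. Let $\mathcal C:=\{a_0\}$ in $\mathcal N_3$ and $\mathcal C:=\{a_0,c_1,c_2\}$ in $\mathcal N_4$.

Let $b$ be admissible with positive flow on $\mathcal C$. Then $b$ is regular and represents some $\xi$, and $X_0(\xi)>-1$. By (8), $E\le W<1/100<4^{-3}$. Every clause thus has a literal with $(1-\ell(\alpha))/2<1/4$, that is, $\ell(\alpha)>1/2$. The flow on the corresponding arc $a_i$ has the sign of $\alpha_i$. So this literal is true under $(z_{a_1}^+(b),\dots,z^+_{a_n}(b))$, and this vector satisfies $\Phi$.

Conversely, take a satisfying assignment. Choose $\xi\in[0,1/2]$ such that $\alpha_0$ is within $1/(500m^2)$ of 1 and $(\alpha_1,\dots,\alpha_n)$ is that close to the assignment. By (7),

$$W\le\frac m{500m^2}+\frac m{1000m^2}\le\frac3{1000}.$$

Then (8) gives $X_0(\xi)>4$. A regular nomination that represents $\xi$ has positive flow on $\mathcal C$ and shows the given assignment on $a_1,\dots,a_n$. ∎

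### 4.5 | Consequences for direction models and bookings

An *extended formulation* of a polytope is a linear system whose feasible set projects onto it. Its size is the number of inequalities.

**Corollary 10.** *Let $r\ne1$ be a positive rational number, and fix $k\ge2$. Consider the class of planar networks with $k$ terminals, or its subclass with all terminals on a common face.*

1. *For $k=2$, and for $k=3$ in the subclass, every network has at most $4|\mathcal A|+1$ direction vectors, and $\mathcal P$ has an extended formulation of at most this size.*
2. *In all other cases, there are arbitrarily large networks for which both the number of direction vectors and the size of every extended formulation of $\mathcal P$ are at least $2^{|\mathcal A|^\gamma}$. Here $\gamma>0$ depends only on $r$.*

*Proof.* A polytope with $p$ vertices has an extended formulation of size $p$. Thus Part 1 follows from Example 2 and Corollary 4, and in Part 2 it suffices to consider extended formulations.

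Fiorini et al. [9] give graphs on $n$ nodes whose stable set polytopes require extended formulations of size $2^{\Omega(\sqrt n)}$. Stable sets are the satisfying assignments of a formula with one clause per edge. Apply Theorem 5 to this formula. The equations $z_a^+=1$ for $a\in\mathcal C$ define a face of $\mathcal P$ that projects onto the stable set polytope. The lower bound therefore holds for $\mathcal P$, and $|\mathcal A|$ is polynomial in $n$.

For larger $k$, attach further sinks to $t$ as leaves in the outer face of $\mathcal N_4$. This does not change the set of flows on the other arcs. ∎

A *booking* assigns a capacity to every source and sink. Given bounds on the potentials, it is *feasible* if every admissible nomination within the capacities has a state within the bounds [16].

**Corollary 11.** *Let $r\ne1$ be a positive rational number. The following problems are coNP-hard for planar networks of pathwidth at most 6 with two sources and one sink:*

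1. *deciding whether $z_a^+(b)=0$ for a given arc $a$ and all admissible nominations;*
2. *deciding whether a booking is feasible.*

*Proof.* In $\mathcal N_3$, the variable $z^+_{a_0}$ is always zero if and only if $\Phi$ is unsatisfiable. This proves Part 1.

For Part 2, give each terminal capacity 1. Every admissible nomination has a positive multiple within the capacities. No arc then carries more than 1, so $M:=\sum_a\beta_a$ bounds all potential differences. Let $a_0=(u,v)$. Require $\pi_u\in[0,M]$ and $\pi_v\in[M,2M]$, and require all other potentials to lie in $[0,2M]$. A state can be shifted into these bounds exactly if $\pi_u\le\pi_v$. So the booking is feasible if and only if $\Phi$ is unsatisfiable. ∎

*Remark 12.* The acyclicity model with sources and sinks of [12] is defined by conditions expressible in monadic second-order logic. On graphs of bounded treewidth it therefore has an extended formulation of linear size, by Kolman et al. [15]. This applies to $\mathcal N_3$ and $\mathcal N_4$. On these graphs, the lower bound of Corollary 10 appears only once the given resistances are taken into account.

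*Remark 13.* The distinguished arcs carry exponentially small flows. For a fixed number of terminals and bounded supply, Lemma 1 shows that a grid of nominations of size polynomial in $1/\delta$ determines all flows up to $\delta$. Our results therefore do not rule out efficient methods that disregard flows below a tolerance.

## 5 | CONCLUSIONS AND OPEN QUESTIONS

For planar networks with a power law of rational exponent $r\ne1$, we have determined for which numbers of terminals, on a common face or not, uniqueness of the flow always yields a small exact model of the directions. It does so for two terminals and for three terminals on a face. In the remaining cases, the directions can encode an arbitrary 3-CNF formula.

Three questions remain open. The first is whether Theorem 5 holds with polynomially bounded, or even equal, resistances. The second is whether fixing a single direction variable is hard when all terminals lie on a face; our network $\mathcal N_4$ needs three control arcs. The third is whether series-parallel networks with a fixed number of terminals have only polynomially many direction vectors.
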